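# Simultaneous Pivoting: Exact Carathéodory Reduction in Parallel Time $\tilde O(n^{2/5})$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carathéodory's theorem reduces any convex combination in $\mathbb R^n$ to an affinely independent one. The classical algorithms, including the pivoting framework for Frank-Wolfe methods, remove the dependencies one pivot at a time. We show that polynomially many pivots can be made at once. Our Las Vegas algorithm computes an exact Carathéodory representation with polynomial work and expected arithmetic depth $\tilde O(n^{2/5})$. It needs no nondegeneracy assumption, does not perturb the represented point, and its depth involves no condition number. The bound is also below the $\sqrt n$ iterations of interior-point methods. As consequences, we obtain active set size control for algorithms that add many vertices per iteration, and a parallel crossover from an optimal primal-dual pair of a linear program to an optimal basis. In contrast, computing the particular active set selected by the pivoting framework is P-hard.

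## 1 Introduction

Given $A\in\mathbb R^{n\times K}$ and $\lambda\in\mathbb R^K_{\ge0}$, we consider the problem

$$\text{find }\mu\ge0\text{ with }A\mu=A\lambda,\quad \operatorname{supp}\mu\subseteq\operatorname{supp}\lambda,\quad (A_{:,j})_{j\in\operatorname{supp}\mu}\text{ linearly independent.}\tag{CAR}$$

This is the task of passing from a feasible point of a polyhedron to a vertex.

**Theorem 1.1** (Carathéodory, 1907). *Problem (CAR) always has a solution.*

Frank-Wolfe (FW) algorithms store their iterate as a convex combination of vertices of a compact convex set $\mathcal C$. These vertices form the *active set*. If the columns of $A$ are the active vertices with a $1$ appended, then solving (CAR) leaves at most $\dim(\mathcal C)+1$ of them and does not move the iterate. Beck and Shtern (2017) and Wirth, Besançon and Pokutta (2025) use this to control the size of the active set. The *pivoting meta algorithm* (PM) of the latter paper makes one simplex pivot for each entering vertex.

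The same problem is called purification or crossover in linear programming (Megiddo, 1991; Liu and Lu, 2024), and recombination in cubature (Litterer and Lyons, 2012). It is also a subroutine of exact linear programming algorithms (Dadush, Végh and Zambelli, 2026).

Each pivot is a linear solve followed by a ratio test, and both parallelize well. However, the next ratio test depends on the outcome of the previous one. Reducing $2n$ points therefore takes a chain of about $n$ pivots, however many processors are available. We ask whether such a chain is necessary.

The difficulty is exactness. Many weights may approach zero together, and which of them can vanish simultaneously may depend on arbitrarily small differences in the data. Perturbing $A\lambda$ removes this degeneracy but changes the problem.

### 1.1 Contributions

**Exact reduction in sublinear depth.** Our main result, Theorem 5.1, solves (CAR) in expected depth $\tilde O(r^{2/5})$, where $r=\operatorname{rank}A$. To our knowledge, no published algorithm solves (CAR) on arbitrary data with polynomial work and depth $r^{1-\Omega(1)}$.

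**Simultaneous pivots.** The algorithm samples many pivot directions. We show that few constraints can matter for these directions, and that the directions can be corrected so that each such constraint involves at most two of them. A random walk first makes the remaining distances so small that the correction is harmless. A combinatorial procedure then resolves the conflicts between pairs of directions exactly.

**Consequences and limits.** We obtain a parallel replacement for the cleanup step of PM (Corollary 5.2) and a parallel version of Megiddo's crossover theorem (Corollary 5.3). We also show that the output of PM itself is P-hard to compute (Proposition 3.1).

The results are theoretical. We count arithmetic operations, do not track bit lengths, and make no attempt to reduce the large logarithmic factors. Whether (CAR) can be solved in polylogarithmic depth remains open. Proofs are in Appendix A.

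## 2 Preliminaries

Let $[m]=\{1,\dots,m\}$, and let $\|\cdot\|$ be the Euclidean norm. We use polynomially many processors with unit-cost arithmetic, comparisons and square roots, and with access to uniform and Gaussian random numbers. *Depth* is parallel running time. The notation $\tilde O$ hides powers of the logarithm of the dimensions.

Ranks, kernels, inverses, orthogonal projections and orthonormal bases are computable in polylogarithmic depth (Csanky, 1976; Borodin, von zur Gathen and Hopcroft, 1982; Mulmuley, 1987). We use two further known results.

**Lemma 2.1** (Cohen, Cousins, Lee and Yang, 2019). *Let $q_1,\dots,q_N$ span $\mathbb R^d$. With $O(\log N)$ leverage score computations, and hence in polylogarithmic depth, one can find $\pi\ge0$ with $\sum_j\pi_j=d$ such that $Q=\sum_j\pi_jq_jq_j^\top$ is invertible and $q_j^\top Q^{-1}q_j\le2$ for all $j$.*

**Lemma 2.2** (Nazarov, 2003; see Chernozhukov, Chetverikov and Kato, 2017). *Let $g$ be a standard Gaussian vector, let $f_1,\dots,f_p$ be unit vectors, and let $b\in\mathbb R^p$ and $y\ge0$. Then*

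$$\mathbb P[\langle f_i,g\rangle\le b_i+y\ \forall i]-\mathbb P[\langle f_i,g\rangle\le b_i\ \forall i]\le y\big(\sqrt{2\ln p}+2\big).$$

We also use Azuma's inequality and the following Chernoff bound. If $X_i\in[0,1]$ are independent and $\sum_i\mathbb EX_i\le1$, then

$$\mathbb P\Big[\sum_iX_i\ge5\ln N\Big]\le6N^{-5}.\tag{2.1}$$

## 3 Sequential pivoting

PM keeps the active set affinely independent. When a new vertex enters, PM raises its weight as far as possible, using only the current active vertices and keeping the iterate fixed. It then discards the vertices of weight zero. This rule is unlikely to admit a simulation of polylogarithmic depth.

**Proposition 3.1** (Hardness of the PM rule). *Suppose that a given sequence of vertices of the unit cube enters with equal weights. Deciding whether a specified vertex belongs to the final active set of PM is P-hard.*

Wirth et al. (2025) call a property of an algorithm *convex-combination-agnostic* if it survives replacing the representation of each iterate by any representation on a subset of its active set. They show that the usual convergence rates of several FW variants are of this kind. We may therefore choose any solution of (CAR), and the next section uses this freedom.

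## 4 The simultaneous pivoting algorithm

Suppose that $\lambda$ has $N$ entries, all positive. Let $W=\ker(A\operatorname{diag}\lambda)$ and $d=\dim W$. For $w\in W$ with $\|w\|_\infty\le1$, both vectors $(\lambda_j(1\pm w_j))_j$ are nonnegative and represent $A\lambda$. Define

$$\operatorname{rk}(w)=d-\dim\{w'\in W: w'_j=0\text{ whenever }|w_j|=1\}.$$

One of the two updates lowers $d$ by at least $\operatorname{rk}(w)/2$. An ordinary pivot achieves $\operatorname{rk}(w)\ge1$. We aim for a fraction of $d$ of order $\theta$, where

$$L=\ln N,\qquad \tau=L^{-5},\qquad \theta=\tau^8N^{-2/5},\qquad \gamma=\sqrt\theta/\tau,\qquad m=\lfloor\theta d\rfloor.$$

Throughout this section, $d\ge1/\theta$ and $N$ exceeds a sufficiently large absolute constant $N_0$. Terms $o(1)$ tend to zero as $N\to\infty$, uniformly in $W$.

**Lemma 4.1** (Coordinates and directions). *In polylogarithmic depth, one can compute vectors $u_1,\dots,u_N\in\mathbb R^d$ of norm at most $1$ such that $x\mapsto(\langle u_j,x\rangle)_j$ is an isomorphism onto $W$, together with a distribution $\mathcal D$ on at most $N$ unit vectors such that*

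$$\mathbb E_{v\sim\mathcal D}\,vv^\top=I/d,\qquad \mathbb P_{v\sim\mathcal D}\big[\max_j|\langle u_j,v\rangle|\ge1/15\big]\ge0.99.$$

Let $U$ be the set of nonzero vectors $\pm u_j$, keeping only the longest on each ray. We call its elements *rows*. The *slack* of a row is $s_u(x)=1-\langle u,x\rangle$. Our task is to find a point of

$$P=\{x\in\mathbb R^d:s_u(x)\ge0\text{ for all }u\in U\}$$

at which many independent rows are tight. Draw independent directions $v_1,\dots,v_m\sim\mathcal D$ and an independent base point $x^0=g/L$, where $g$ is standard Gaussian.

### 4.1 Relevant rows

For $a\in[m]$, define two *classes* $U_a^\pm=\{u\in U:\pm\langle u,v_a\rangle\ge\tau\}$, and let $U_a$ be their union. The ratio of $u\in U_a$ is

$$\rho_{a,u}(x)=s_u(x)/|\langle u,v_a\rangle|.$$

For distinct rows $u,u'$ of one class, the gradient of $\rho_{a,u}-\rho_{a,u'}$ is nonzero and orthogonal to $v_a$. The *margin* of $u$ measures how robustly it loses the ratio test:

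$$\omega_{a,u}=\max_{u'}\frac{\rho_{a,u}(x^0)-\rho_{a,u'}(x^0)}{\|\nabla(\rho_{a,u}-\rho_{a,u'})\|}.$$

Here $u'$ ranges over the other rows of the class, and $\max\emptyset=-\infty$. Let $f_{a,u}$ be the normalized gradient for a maximizer $u'$, with ties broken by a fixed order. Define

$$\begin{aligned}R_a&=\{u\in U_a:\omega_{a,u}\le\gamma\},\\ R_{ab}&=\{u\in U_a:\omega_{a,u}>\gamma,\ |\langle f_{a,u},v_b\rangle|\ge\tau\omega_{a,u}\}\qquad(b\ne a).\end{aligned}$$

Thus $R_a$ contains the winners and near-winners of the ratio tests for $\pm v_a$, and $R_{ab}$ contains the rows whose defeat might be reversed by $v_b$. The union $R$ of all these sets is the set of *relevant rows*.

Let $R^{-c}$ be the union of those sets $R_a$ and $R_{ab}$ whose indices do not include $c$. The *corrected direction* $z_c$ is the orthogonal projection of $v_c$ onto $(R^{-c})^\perp$.

**Lemma 4.2** (Exact decoupling).

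1. *For each $u\in R$, at most two of the numbers $\langle u,z_1\rangle,\dots,\langle u,z_m\rangle$ are nonzero.*
2. *For each $c\in[m]$, we have $\mathbb E\|v_c-z_c\|^2\le20\tau^8$.*

This lemma determines the exponent. Apart from the winners, there are about $\theta^{3/2}N$ relevant rows, and their number must be small compared with $d$. Requiring this for all $d\ge1/\theta$ gives $\theta\approx N^{-2/5}$.

### 4.2 Approaching the boundary

Each correction $z_a-v_a$ is small, but their sum need not be. We therefore cover almost all of the distance to the boundary along the original directions.

For a row $u$, sort the numbers $|\langle u,v_a\rangle|$ as $c_1\ge c_2\ge\cdots$, padded with zeros. Let $h(u)$ be the least $h\ge0$ with $c_{h+1}<\tau^{h+1}$. The *head* $H(u)\subseteq[m]$ consists of the indices of the $h(u)$ largest numbers. The *range* of direction $a$ is

$$\ell_a(x)=\min\{s_u(x)/|\langle u,v_a\rangle|:u\in U,\ a\in H(u)\},$$

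with $\min\emptyset=\infty$. Let $M=L^3$ and $\delta_t=32\cdot0.999^t$. Let $T=O(L)$ be the least integer with $M\delta_T\le N^{-3}$. With independent uniform signs $\xi_{t,a}$, set

$$x^{t+1}=x^t+\sum_{a=1}^m\xi_{t,a}\,p_{t,a}\,v_a,\qquad p_{t,a}=\begin{cases}\ell_a(x^t)/8&\text{if }\delta_t<\ell_a(x^t)\le M\delta_t,\\0&\text{otherwise.}\end{cases}\tag{4.1}$$

**Lemma 4.3** (Properties of the walk). *With probability $1-o(1)$, the following hold:*

1. *$x^T\in P$.*
2. *If $\|x-x^T\|\le1/N$ and $s_u(x)\ge0$ for all $u\in R$, then $x\in P$.*

*Moreover, for each $a\in[m]$, with probability at least $0.99-o(1)$:*

3. *Some row $u$ satisfies $|\langle u,v_a\rangle|\ge\tau^2$ and $s_u(x^T)\le N^{-3}|\langle u,v_a\rangle|$.*

### 4.3 The exact step

Near $x^T$, and along the corrected directions, $P$ is now described by inequalities with at most two variables each. These may be arbitrarily degenerate. The next lemma handles them by comparisons alone, without any notion of accuracy.

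**Lemma 4.4** (Two-variable packing). *Let $B\ge0$ have no zero column and at most two nonzero entries per row, and let $s\ge0$. In expected polylogarithmic depth, one can find $y\ge0$ with $By\le s$ such that every variable has a positive coefficient in some tight row.*

> **Algorithm 1: Simultaneous pivot (SP)**
>
> **Input:** A subspace $W\subseteq\mathbb R^N$ of dimension $d\ge1/\theta$.
>
> **Output:** A vector $w\in W$ with $\|w\|_\infty\le1$.
>
> 1. Compute $U$ and $\mathcal D$. Draw $v_1,\dots,v_m$ and $x^0$.
> 2. Compute $R$ and $z_1,\dots,z_m$.
> 3. Run $T$ steps of (4.1). If $x^T\notin P$, return $0$.
> 4. Let $G$ be the set of $a\in[m]$ with $s_u(x^T)<N^{-2}|\langle u,z_a\rangle|$ for some $u\in R$.
> 5. Apply Lemma 4.4 to the system $\sum_{a\in G}|\langle u,z_a\rangle|\,y_a\le s_u(x^T)$, $u\in R$.
> 6. Draw independent uniform signs $\varepsilon_a$ and set $x=x^T+\sum_{a\in G}\varepsilon_ay_az_a$.
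> 7. If $x\in P$, return $w=(\langle u_j,x\rangle)_j$. Otherwise return $0$.

**Proposition 4.5** (Properties of SP). *Algorithm 1 has polylogarithmic expected depth, and its output satisfies $\mathbb E\operatorname{rk}(w)\ge\theta d/20$.*

## 5 Active set reduction results

Repeating SP gives the main result.

**Theorem 5.1** (Parallel Carathéodory reduction). *There is a randomized algorithm that, given $A\in\mathbb R^{n\times K}$ of rank $r\ge1$ and $\lambda\ge0$, returns an exact solution of (CAR). Its expected work is polynomial in $n+K$, and its expected depth is*

$$r^{2/5}\log^{O(1)}(n+K).$$

*The output is always correct. Both bounds are independent of the entries of $A$ and $\lambda$.*

The theorem is most useful for FW methods when many vertices arrive together, as with parallel oracle calls or a cleanup performed after many iterations.

**Corollary 5.2** (Active set size control). *Let $\mathcal C\subseteq\mathbb R^n$ be compact and convex. Let $x$ be given as a convex combination of $K$ vertices with positive weights, and let $\mathcal C^*$ be any face containing $x$, possibly $\mathcal C$ itself. A representation of $x$ on at most $\dim(\mathcal C^*)+1$ of these vertices can be computed in expected depth $\tilde O((\dim(\mathcal C^*)+1)^{2/5})$, without knowing $\mathcal C^*$. Inserting this step into an algorithm preserves all its convex-combination-agnostic properties.*

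**Corollary 5.3** (Crossover). *Let $A\in\mathbb R^{n\times K}$ have rank $n$. Given optimal solutions of $\min\{c^\top x:Ax=b,\ x\ge0\}$ and of its dual, an optimal basis can be computed with polynomial expected work and expected depth $\tilde O(K^{2/5})$.*

### 5.1 Comparison to earlier methods

PM and the method of Beck and Shtern (2017) process dependencies one after another. Beling and Megiddo (1998) use fast matrix multiplication to lower the total work of finding a basic solution, but retain the chain of ratio tests. Recombination (Litterer and Lyons, 2012; Maalouf, Jubran and Feldman, 2019) reduces $K$ columns to logarithmically many instances with $O(r)$ columns. We use this reduction, and our contribution concerns those remaining instances.

A vertex can also be found by solving a linear program. The interior-point method of Lee and Sidford (2014) uses $\tilde O(\sqrt r)$ linear solves per bit of accuracy, and the number of bits needed to identify a vertex depends on the data. Theorem 5.1 has a smaller exponent and no such factor. It does not solve linear programs, since it does not optimize over the vertices.

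Several ingredients have precedents. Random walks toward faces of a polytope appear in Lovett and Meka (2012), and Jambulapati et al. (2024) use random multiplicative updates to make many weights small. The procedure behind Lemma 4.4 adapts the maximal independent set algorithm of Luby (1986), with the counting argument of Métivier et al. (2011). In our setting a neighbor of a selected variable is not deleted. Its range shrinks, and we show that this removes enough conflicts.

## A Missing proofs

### Proof of Proposition 3.1

Deciding membership in the lexicographically first maximal independent set $I$ of a graph $(V,E)$ is P-complete (Cook, 1985). We may assume that no node is isolated. In $\mathbb R^{V\cup E}$, let

$$q_v=e_v+\sum_{uv\in E}e_{uv}.$$

Insert the origin, then all unit vectors, then the vectors $q_v$ in node order. We work with unnormalized weights, so each point enters with weight $1$.

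We claim that inserting $q_v$ removes exactly the unit vectors in its defining sum if $v\in I$, and changes no earlier weight otherwise. The remaining unit vectors keep weight $1$. Assume this for all earlier nodes.

If $v\in I$, all unit vectors in the sum are present. The unique affine dependency is

$$q_v+\deg(v)\cdot0=e_v+\sum_{uv\in E}e_{uv}.$$

Maximizing the weight of $q_v$ sends all these unit vectors to weight zero and increases the weight of the origin.

If $v\notin I$, it has an earlier neighbor $u\in I$. Then $q_u$ is the only active point that is nonzero in coordinate $u$ or $uv$. Hence all active points agree in these two coordinates, whereas $q_v$ does not. So $q_v$ is affinely independent of the active set, and no weight changes.

Thus $e_v$ is in the final active set if and only if $v\notin I$. ∎

### Proof of Lemma 4.1

Let $q_j^\top$ be the rows of a matrix whose columns are a basis of $W$. Apply Lemma 2.1 and change coordinates so that $Q=I$. Then $\|q_j\|^2\le2$, and we set $u_j=q_j/\sqrt2$.

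Let $\mathcal D$ select $q_j/\|q_j\|$ with probability $\pi_j\|q_j\|^2/d$. These probabilities sum to $\operatorname{tr}(Q)/d=1$, and $\mathbb Evv^\top=Q/d=I/d$. The indices with $\|q_j\|<1/10$ have total probability at most $1/100$. For any other index, $\langle u_j,q_j/\|q_j\|\rangle\ge1/(10\sqrt2)\ge1/15$. ∎

By Markov's inequality, every fixed $f$ with $\|f\|\le1$ satisfies

$$\mathbb P_{v\sim\mathcal D}[|\langle f,v\rangle|\ge y]\le\frac1{dy^2}\qquad(y>0).\tag{A.1}$$

### Proof of Lemma 4.2

A relevant row lies in some $R_a$ or $R_{ab}$. It then lies in $R^{-c}$, and is orthogonal to $z_c$, for every $c$ other than these one or two indices. This proves Property 1.

For Property 2, condition on $v_a$. The event $\omega_{a,u}\le0$ says that $u$ minimizes the ratio at $x^0$ in its class. Almost surely, each class has at most one such row. The event $\omega_{a,u}\le y$ is an intersection of at most $2N$ halfspaces in $g$, each displaced by $yL$ from its position at $y=0$. Lemma 2.2 therefore gives

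$$\mathbb P[0<\omega_{a,u}\le y\mid v_a]\le yL\big(\sqrt{2\ln(2N)}+2\big)\le yL^2.$$

By (A.1), $\mathbb E|U_a|\le2N/(d\tau^2)$. Consequently,

$$\mathbb E\,\#\{u\in U_a:\omega_{a,u}\le y\}\le\nu(y):=2+\frac{2yL^2N}{d\tau^2}.$$

In particular, $\mathbb E|R_a|\le\nu(\gamma)$.

To bound $R_{ab}$, group the rows according to $\omega_{a,u}\in(2^i\gamma,2^{i+1}\gamma]$. The direction $v_b$ is independent of $(v_a,x^0)$, so (A.1) applies. Using $\nu(2^{i+1}\gamma)\le2^{i+1}\nu(\gamma)$ and $\tau^2\gamma^2=\theta$, we get

$$\mathbb E|R_{ab}|\le\sum_{i\ge0}\frac{2^{i+1}\nu(\gamma)}{d\tau^24^i\gamma^2}=\frac{4\nu(\gamma)}{\theta d}\le\frac{4\nu(\gamma)}m.$$

Hence $\mathbb E|R|\le5m\nu(\gamma)$. Since $d\ge N^{2/5}$,

$$\frac{\mathbb E|R|}d\le10\theta+\frac{10\,\theta^{3/2}L^2N}{\tau^3d}=10\theta+10\tau^9L^2\frac{N^{2/5}}d\le20\tau^8.$$

The orthogonal projector $\Pi_c$ onto $\operatorname{span}R^{-c}$ depends only on $x^0$ and the directions other than $v_c$. Therefore

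$$\mathbb E\|v_c-z_c\|^2=\mathbb E\,v_c^\top\Pi_cv_c=\frac{\mathbb E\operatorname{tr}\Pi_c}d\le\frac{\mathbb E|R|}d\le20\tau^8.\qquad∎$$

### Proof of Lemma 4.3

**Step 1: properties of the sample.** We first show that, with probability $1-o(1)$,

$$|\langle u,x^0\rangle|\le\tfrac12,\qquad h(u)\le2,\qquad\sum_{a\notin H(u)}\langle u,v_a\rangle^2\le6L\tau^{2h(u)+2}\qquad(u\in U),\tag{A.2}$$

$$\sum_{b=1}^m\langle f_{a,u},v_b\rangle^2\le5L\tau^2\omega_{a,u}^2\qquad(a\in[m],\ u\in U_a\setminus R).\tag{A.3}$$

The first bound in (A.2) follows from the Gaussian tail bound and $|U|\le2N$.

By (A.1), the probability that some row has three coefficients $|\langle u,v_a\rangle|\ge\tau^3$ is at most

$$2N(\theta/\tau^6)^3=2\tau^6N^{-1/5}.$$

Outside this event, $h(u)\le2$ for all rows.

Next apply (2.1) to the variables $\tau^{-6}\langle u,v_a\rangle^2\,\mathbf 1[|\langle u,v_a\rangle|<\tau^3]$, whose means sum to at most $\theta/\tau^6\le1$. With probability $1-o(1)$, the coefficients below $\tau^3$ have squared sum at most $5L\tau^6$ in every row. There are at most two other coefficients outside the head, and each is below $\tau^{h(u)+1}$. This proves (A.2).

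For (A.3), condition on $(v_a,x^0)$ and fix $u\in U_a$ with $\omega=\omega_{a,u}>\gamma$. Apply (2.1) to

$$(\tau\omega)^{-2}\langle f_{a,u},v_b\rangle^2\,\mathbf 1[|\langle f_{a,u},v_b\rangle|<\tau\omega],\qquad b\ne a.$$

Their means sum to at most $\theta/(\tau\gamma)^2=1$. If $u\notin R$, all the indicators equal $1$. Also $\langle f_{a,u},v_a\rangle=0$. A union bound over at most $2N^2$ pairs $(a,u)$ proves (A.3).

From now on, fix a sample satisfying (A.2) and (A.3).

**Step 2: concentration of the walk.** The coefficient $p_{t,a}$ is determined before the signs of step $t$ are drawn, and $0\le p_{t,a}\le M\delta_t/8$. For fixed $c\in\mathbb R^m$ and $t_0<t_1$, Azuma's inequality gives

$$\mathbb P\Big[\Big|\sum_{t_0\le t<t_1}\sum_a\xi_{t,a}p_{t,a}c_a\Big|>y\Big]\le2\exp\Big(-\frac{y^2}{16M^2\delta_{t_0}^2\|c\|^2}\Big).$$

Since $M^2L\tau^2=L^{-3}$, each of the following inequalities fails with probability $e^{-\Omega(L^3)}$:

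$$\Big|\sum_{t_0\le t<t_1}\sum_{a\notin H(u)}\xi_{t,a}p_{t,a}\langle u,v_a\rangle\Big|\le\frac{\tau^{h(u)}\delta_{t_0}}{200}\qquad(u\in U,\ 0\le t_0<t_1\le T),\tag{A.4}$$

$$|\langle f_{a,u},x^T-x^0\rangle|\le\omega_{a,u}/2\qquad(a\in[m],\ u\in U_a\setminus R).\tag{A.5}$$

Thus all of them hold with probability $1-o(1)$. Steps 3 and 4 assume this event.

**Step 3: feasibility.** We claim that

$$s_u(x^t)\ge\tau^{h(u)}\delta_t/100\qquad(u\in U,\ t\le T).\tag{A.6}$$

If no direction in $H(u)$ has moved before time $t$, then (A.2) and (A.4) give $s_u(x^t)\ge\frac12-\frac{32}{200}>\frac13$, which suffices.

Otherwise, let $t_0<t$ be the last step at which such a direction moved. Its range exceeded $\delta_{t_0}$, and its coefficient in $u$ has absolute value at least $\tau^{h(u)}$. Hence $s_u(x^{t_0})\ge\tau^{h(u)}\delta_{t_0}$. At that step, each of the at most two head directions changes the slack by at most $s_u(x^{t_0})/8$. By (A.4),

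$$s_u(x^t)\ge\big(\tfrac34-\tfrac1{200}\big)\tau^{h(u)}\delta_{t_0}.$$

This proves (A.6), and with it Property 1.

**Step 4: the relevant rows suffice.** Let $x$ be as in Property 2. A row that belongs to no class has an empty head. Its slack at $x^T$ exceeds $1/3$, so its slack at $x$ is positive.

Now fix a nonempty class $U_a^\pm$. Let $u\notin R$ belong to it, and let $u'$ be the row defining its margin. By (A.5),

$$\frac{\rho_{a,u}(x)-\rho_{a,u'}(x)}{\|\nabla(\rho_{a,u}-\rho_{a,u'})\|}=\omega_{a,u}+\langle f_{a,u},x-x^0\rangle\ge\frac\gamma2-\frac1N>0.$$

So $u$ does not minimize the ratio at $x$. The minimum over the class is attained by a relevant row, and is therefore nonnegative. Every row of the class has nonnegative slack at $x$, which proves Property 2.

**Step 5: the ranges shrink.** In this step we condition only on the sample. Suppose that some row satisfies $|\langle u,v_a\rangle|\ge1/15$. Coefficients outside a head are below $\tau$, so $a\in H(u)$ and $\ell_a(x^0)\le15\cdot\frac32\le\delta_0$.

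Let $t^*$ be the first time at which $\ell_a(x^t)>M\delta_t$ or (A.6) fails for some row. Define

$$V_t=\mathbf 1[t\le t^*]\sqrt{\max\{\ell_a(x^t),0\}/\delta_t}.$$

Condition on the past at a time $t<t^*$. Let $u$ attain the minimum in $\ell_a(x^t)$, and write $s=s_u(x^t)>0$. Split the change of this slack into the contribution $X$ of direction $a$, the contribution $Y$ of the other head direction if there is one, and the remainder $Z$.

These three variables are independent and have mean zero, and $|X|,|Y|\le s/8$. By (A.2) and (A.6),

$$\mathbb E|Z|\le\tfrac18M\delta_t\sqrt{6L}\,\tau^{h(u)+1}=O(L^{-3/2})\,s.$$

The new slack is at most the positive quantity $s+X+Y+|Z|$. Jensen's inequality, applied to $Y$ and $Z$, gives

$$\mathbb E[V_{t+1}\mid\text{past}]\le0.999^{-1/2}\,V_t\;\mathbb E\sqrt{1+X/s+o(1)}.$$

If direction $a$ moves, then $X/s=\pm1/8$. Since $\frac12(\sqrt{9/8}+\sqrt{7/8})<0.9981$, the right-hand side is at most $0.999V_t$. If it does not move, then $V_t\le1$ and the right-hand side is at most $2$. For $t\ge t^*$ we have $V_{t+1}=0$. Thus

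$$\mathbb EV_{t+1}\le0.999\,\mathbb EV_t+2,$$

and $\mathbb EV_t\le2000$ for all $t\le T$.

If $t^*\le T$, then either (A.6) fails or $V_{t^*}>\sqrt M$. By Step 3 and Markov's inequality,

$$\mathbb P[t^*\le T]\le o(1)+\frac{2000(T+1)}{L^{3/2}}=o(1).$$

When $t^*>T$, we have $\ell_a(x^T)\le M\delta_T\le N^{-3}$. The row attaining this range satisfies Property 3, because head coefficients are at least $\tau^2$. Finally, the assumption at the start of this step holds with probability at least $0.99$ by Lemma 4.1. ∎

### Proof of Lemma 4.4

Start with $y=0$ and all variables *free*. Free variables have value zero. The *level* $\kappa_a$ of a free variable is the largest feasible value of $y_a$ when all other variables keep their current values. It is finite because no column is zero.

Join two free variables $a,b$ by an edge if some row $j$ containing both has $B_{ja}\kappa_a+B_{jb}\kappa_b>s_j$. In each round, give the free variables independent uniform priorities. Every variable whose priority is smaller than those of all its neighbors is set to its level and stops being free.

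The selected variables are pairwise nonadjacent, and each row contains at most two variables. Hence feasibility is preserved. Each selected variable lies in a tight row, and this row stays tight because $y$ only increases. Levels only decrease, so no edge is ever created.

It remains to show that edges disappear quickly. For an edge $ab$, let

$$\kappa_a^b=\min_j\,(s_j-B_{jb}\kappa_b)/B_{ja},$$

where the minimum is over rows containing both variables. The edge is present exactly when $\kappa_a>\kappa_a^b$, and $\kappa_a^b$ can only increase while $b$ is free. If $b$ is selected, the new level of $a$ is at most $\kappa_a^b$. Therefore every edge $ab'$ with $\kappa_a^{b'}\ge\kappa_a^b$ disappears.

Let $E\ne\emptyset$ be the current edge set. For a non-isolated $a$, let $k_a$ be the number of its neighbors with degree at most $\deg(a)$. Then $\sum_ak_a\ge|E|$. For each such neighbor $b$, consider the event that $b$ has the smallest priority among $a$, $b$ and all their neighbors. This event has probability at least $1/(2\deg a)$ and implies that $b$ is selected. For fixed $a$, these events are disjoint.

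Order these $k_a$ neighbors by decreasing $\kappa_a^b$. The event of the $i$th neighbor removes at least $i$ edges at $a$. Each edge is counted at most twice, so by Cauchy–Schwarz the expected number of removed edges is at least

$$\frac12\sum_a\frac{k_a^2}{4\deg a}\ge\frac{(\sum_ak_a)^2}{8\sum_a\deg a}\ge\frac{|E|}{16}.$$

After logarithmically many rounds in expectation, no edge remains. One more round selects all remaining free variables. Each round has logarithmic depth. ∎

### Proof of Proposition 4.5

All margins, and then all corrected directions, can be computed in parallel. The walk has $O(L)$ steps, each of logarithmic depth. Lemmas 4.1 and 4.4 give the rest of the depth bound. Lemma 4.4 applies by Lemma 4.2(1) and the definition of $G$.

Let $\mathcal E$ be the event that Properties 1 and 2 of Lemma 4.3 hold, and fix $a\in[m]$. By Lemma 4.2(2),

$$\mathbb P[\|v_a-z_a\|>\tau^2/2]\le80\tau^4=o(1).$$

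Thus, with probability at least $0.9$, we have $\mathcal E$, Property 3 for $a$, and $\|v_a-z_a\|\le\tau^2/2$.

In that case, the row $u$ of Property 3 satisfies $|\langle u,z_a\rangle|\ge|\langle u,v_a\rangle|/2$. So one of the points $x^T\pm N^{-2}z_a$ violates $u$. By Property 2, this point also violates a relevant row, which means that $a\in G$. We conclude that

$$\mathbb E\big[|G|\,\mathbf 1_{\mathcal E}\big]\ge0.9\,m.$$

Assume $\mathcal E$. The definition of $G$ forces $y_a<N^{-2}$, so $\|x-x^T\|\le mN^{-2}\le1/N$. For every choice of signs, the packing inequalities give $s_u(x)\ge0$ for all $u\in R$. Hence $x\in P$ by Property 2.

The tight rows of the packing system cover all variables in $G$. Take an inclusion-minimal subfamily with this property, before the signs are drawn. It has at least $|G|/2$ rows. Each of them contains a variable that appears in no other row of the subfamily, so the corresponding vectors $u$ are linearly independent.

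Such a row is tight at $x$ whenever $\varepsilon_a=\operatorname{sign}\langle u,z_a\rangle$ for its at most two variables. This has probability at least $1/4$. Since $m\ge\theta d/2$,

$$\mathbb E\operatorname{rk}(w)\ge\frac{0.9\,m}8\ge\frac{\theta d}{20}.\qquad∎$$

### Proof of Theorem 5.1

First suppose that $\lambda$ has at most $2r$ positive entries. Fix $N=\max\{2r,N_0+1\}$. At each iteration, form $W=\ker(A\operatorname{diag}\lambda)$ on the current support, and pad its vectors with zeros to length $N$. Let $d=\dim W$.

- If $d=0$, return $\lambda$.
- If $0<d<1/\theta$, take any $w\in W$ with $\|w\|_\infty=1$.
- If $d\ge1/\theta$, obtain $w$ from SP.

In the last two cases, replace $\lambda$ by whichever of $(\lambda_j(1\pm w_j))_j$ gives the smaller new value of $d$. Every update preserves $A\lambda$ and nonnegativity, and never enlarges the support. The algorithm stops only when the supporting columns are independent, so its output is correct.

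The coordinate functionals on $W$ with $|w_j|=1$ span a space of dimension $\operatorname{rk}(w)$. Those with $w_j=1$, or those with $w_j=-1$, span at least half of this dimension. Hence an update lowers $d$ by at least $\operatorname{rk}(w)/2$.

By Proposition 4.5, each call to SP multiplies $d$ by at most $1-\theta/40$ in conditional expectation. The probability that more than $k$ calls are made is therefore at most $N(1-\theta/40)^k$. So the expected number of calls is $O(L/\theta)$, and at most $1/\theta$ ordinary pivots follow. Each iteration has polylogarithmic conditional expected depth. The total is $\tilde O(r^{2/5})$.

Now suppose that the support has size at most $2^ir$ with $i\ge2$. Split it into at most $2r$ groups $J$, each of size at most $2^{i-1}$. Apply the case above to the columns $\sum_{j\in J}\lambda_jA_{:,j}$, each with weight $1$. Multiply the weights within each group by the coefficient returned for that group. At most $r$ groups survive, so the support now has size at most $2^{i-1}r$. After $O(\log K)$ such reductions, the first case applies. ∎

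### Proof of Corollary 5.2

All vertices of positive weight lie in $\mathcal C^*$, because $\mathcal C^*$ is a face containing $x$. The matrix with columns $(v,1)$ therefore has rank at most $\dim(\mathcal C^*)+1$. Apply Theorem 5.1. The last row keeps the sum of the weights equal to $1$. The iterate is unchanged and the new active set is a subset of the old one, so convex-combination-agnostic properties are preserved by definition. ∎

### Proof of Corollary 5.3

Let $x$ be the optimal primal solution and $s=c-A^\top y\ge0$ the optimal dual slack. Their supports are disjoint. Let the rows of $A'$ form a basis of $\ker A$. Apply Theorem 5.1 to $(A,x)$ and to $(A',s)$, obtaining $\bar x$ and $\bar s$. If $\ker A=\{0\}$, take $\bar s=0$.

Since $A'\bar s=A's$, the vector $\bar s$ is again a feasible dual slack. The supports have only shrunk, so $\bar x$ and $\bar s$ are complementary.

Let $Z=\{j:\bar s_j=0\}$. If $A_Z^\top q=0$, then $A^\top q$ lies in $\ker A'$ and is supported on $\operatorname{supp}\bar s$. The columns of $A'$ on that support are independent, so $A^\top q=0$ and hence $q=0$. Thus $A_Z$ has rank $n$.

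Extend the independent set $\operatorname{supp}\bar x\subseteq Z$ to a basis inside $Z$. To do so in parallel, list $\operatorname{supp}\bar x$ first, compute the ranks of all prefixes, and keep the columns at which the rank increases. This basis has primal solution $\bar x$ and dual slack $\bar s$, so it is optimal. ∎
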